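# Optimal Data-Driven Trajectory Smoothing on Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-driven smoothing corrects a noisy GPS trajectory using other noisy traces of the same roads. We determine, up to constant factors, the accuracy that a massive collection of traces can provide. Suppose that $N$ traces of $n$ samples each follow $C^\beta$ roads with unknown $C^\alpha$ motion, where $1<\alpha\le\beta<2\alpha+1$, and that the noise has constant size. For $N$ between a fixed power of $n$ and $\exp(n^{c})$, the minimax error in locating the roads has order

$$n^{-\frac{\alpha\beta}{2\alpha+1}}\,(\log N)^{-\frac{(\alpha+1)\beta}{2\alpha+1}}.$$

A polynomial-time algorithm attains this rate. The roads may cross, merge or run arbitrarily close together, and the errors need only be independent and centered with bounded variance. The matching lower bound holds already for one road and known Gaussian noise.

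**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; I.3.5 [Computational Geometry and Object Modeling]

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

**Motivation.**
Chazal, Chen, Guibas, Jiang and Sommer [7] proposed to smooth a trajectory by lifting windows of consecutive samples to a high dimensional space and averaging their nearest neighbors in a database. In their analysis, $N$ traces divide the variance by $N$. That analysis concerns one path, a common speed profile, synchronized clocks, and noise smaller than the distance between consecutive samples. They observe that a bias appears once the clocks are not synchronized.

This leaves a basic question open. Vehicles move at their own speeds, roads merge, and the noise may far exceed the step length. How much does a database help under these conditions, and can a better algorithm remove the bias?

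**Input and Output.**
The input consists of $N$ traces, each sampling some part of an unknown road network at $n$ times. The output is a *map*, a finite set of points close to the network in the Hausdorff sense. A query trajectory is smoothed by projecting its moving average onto the map.

**Algorithmic Framework.**
We keep the lifting step of [7], but replace nearest neighbors by signed weights. In expectation, these weights select the vehicles near a given location more sharply than any one vehicle can be located. They yield local moments of the true positions, against which we test short polynomial arcs. Apart from one threshold, the statistics are multilinear in the samples, so their expectations do not depend on the noise law.

**Analysis.**
Theorems 4.6 and 4.8 show that the optimal error is of order

$$\varepsilon_*=n^{-\frac{\alpha\beta}{2\alpha+1}}(\log N)^{-\frac{(\alpha+1)\beta}{2\alpha+1}}\qquad\text{for } n^{C_0}\le N\le \exp(n^{c_0}).$$

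For example, take bounded acceleration and bounded curvature, so that $\alpha=\beta=2$. A moving average has error $n^{-2/5}$, whereas

$$\varepsilon_*=n^{-4/5}(\log N)^{-6/5}.$$

Thus a database of polynomial size squares the error, even at junctions and without a noise model. Beyond that size the gain is logarithmic: dividing the error by a large factor $k$ requires raising $N$ to a power of order $k^{5/6}$. We also show that unknown clock offsets alone rule out the $1/N$ reduction in squared error, for every algorithm (Proposition 5.2).

**Related Work.**
Smoothing traces against one another was used for map construction by Cao and Krumm [6]. The guarantees for road networks and metric graphs in [2, 8, 15] require noise that is small compared with the separation of the roads. For unordered points with Gaussian noise, Genovese et al. [12] proved that manifolds can only be estimated at a logarithmic rate. Finitely parametrized shapes, such as polygonal curves [17] and straight junctions [18], have been studied under heavy blur. Bigot and Gadat [4] and Bigot and Gendre [5] obtain minimax rates for one template observed under shifts.

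The closest statistical result is that of Vinayak et al. [20]. With $n$ tosses of each of $N$ coins, they learn the distribution of the biases at the optimal resolution $(n\log N)^{-1/2}$. This is the formal limit, as $\alpha\to\infty$, of the resolution $b$ in Section 3.

Several of our tools are borrowed: band-limited deconvolution kernels [11], replicates as a substitute for a noise model [9], unbiased estimation of polynomial approximations [16] and its localized form [13], local polynomial fits [1], and support estimation from moment matrices [14]. The lower bound uses a hardest one-dimensional subproblem [10] and the fact that random shifts hide high frequencies [3, 4]. To our knowledge, the rate, the multiscale weights of Lemma 4.2 and the arc test of Lemma 4.5 are new.

## 2. PRELIMINARIES

Fix $D\ge2$, $K\ge1$, $H\ge20$, $\sigma>0$ and $1<\alpha\le\beta$. Until Section 5 we assume $\beta<2\alpha+1$. With $m=\lceil a\rceil-1$, the norm $\|f\|_{C^a}$ is the maximum of the sup norms of $f,\dots,f^{(m)}$ and the $(a-m)$-Hölder seminorm of $f^{(m)}$. We write $B(z,r)$ for a closed ball. The region to be mapped is $B(0,1)\subset\mathbb R^D$.

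A *road* is a unit-speed curve $\gamma$ of length at most $H$ with $\|\gamma\|_{C^\beta}\le H$, which either closes up smoothly or has both endpoints outside $B(0,2)$. The *network* $\Gamma$ is a union of at most $K$ roads. Roads may overlap and intersect in any way, so a junction is modeled by including each smooth route through it. The database has the following properties:

1. Trace $i\in\{1,\dots,N\}$ consists of the samples $Y^{(i)}_t=f^{(i)}(t)+\epsilon^{(i)}_t$ for $t=1/n,2/n,\dots,1$. Here $f^{(i)}:[0,1]\to\Gamma$ is an arbitrary unknown function with $\|f^{(i)}\|_{C^\alpha}\le H$.

2. The errors are independent, with mean zero and $\mathbb E\|\epsilon^{(i)}_t\|^2\le\sigma^2$. Their laws are unknown and may all differ.

3. All roads carry comparable traffic. Let $\mu$ be the empirical distribution of the true positions $f^{(i)}(t)$, over all $i$ and all sample times $t\in[1/4,3/4]$. Every arc of a road that lies in $B(0,2)$ and has length $n^{-1/2}$ has $\mu$-mass between $n^{-1/2}/H$ and $Hn^{-1/2}$.

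A finite set $\hat\Gamma$ is an *$\varepsilon$-map* if each of its points is within $\varepsilon$ of $\Gamma$, and each point of $\Gamma\cap B(0,1)$ is within $\varepsilon$ of $\hat\Gamma$.

The letters $c,C$ denote positive constants depending only on the fixed parameters. Unless stated otherwise, $n$ is large and $n^{C_0}\le N\le\exp(n^{c_0})$. We take $C_0$ large, and $c_0$ so small that each of the finitely many expressions $(\log N)^a n^{-a'}$ with $a'>0$ below tends to zero. All $o(1)$ terms are uniform.

## 3. ALGORITHMIC FRAMEWORK

For a small constant $c_1$, put $L=\lfloor c_1\log N\rfloor$ and

$$w=(L/n)^{\frac1{2\alpha+1}},\qquad b=w^\alpha/L,\qquad \delta=b^\beta,\qquad r=\sqrt w. \tag{1}$$

Here $w$ is the window length, $b$ is the resolution along a road, and $\delta\asymp\varepsilon_*$ is the resolution across it. Note that

$$nwb^2=1/L,\qquad n^{-1/2}\ll b\ll w\ll r\ll1. \tag{2}$$

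We also use constants $\ell$ and $p>D$ (fixed in Appendix B), $A$ (Appendix A) and $C_1$ (Lemma 4.4). They are chosen in the order $\ell,p,A,c_1,C_1$, followed by $c_0,C_0$.

Two kernels are needed. The first is a smooth function $W$ supported in $(1,2)$, with $\int W=1$ and $\int s^mW(s)\,ds=0$ for integers $1\le m<\alpha$. The second satisfies

$$\kappa(u)=\int_{\|\xi\|\le1}\hat\kappa(\xi)e^{\mathrm i\xi\cdot u}d\xi\asymp(1+\|u\|)^{-p},\qquad u\in\mathbb R^D,$$

with $\hat\kappa$ bounded. To obtain it, convolve $(1+\|u\|)^{-p}$ with the squared modulus of a nonzero Schwartz function whose Fourier transform is supported in $B(0,1/2)$.

There are three steps. The first two are carried out for every grid point $z\in\delta\mathbb Z^D\cap B(0,3/2)$, every trace, and every sample time $t\in[1/4,3/4]$. We omit the trace index.

1. *Lifting and Weighting:* The lifted image of $Y_t$ is the list of samples with times in $[t-w,t+2w]$. From the samples just before $t$, form $L$ disjoint blocks of size $\lfloor nw/L\rfloor$. Set $G=1$ if every block mean lies in $B(z,r)$, and $G=0$ otherwise.

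   Let $J=\lceil2\log_2L\rceil$ and $w_k=2^{-k}w$. For $0\le k\le J$, *window $k$* is the interval $(t+w_k,t+2w_k)$. For a sample time $t'$ in window $k$, put
   $$Z_{t'}=\frac{2}{nw_kb}\,W\Big(\frac{t'-t}{w_k}\Big)(Y_{t'}-z).$$
   The group $\mathcal G_k$ consists of the $Z_{t'}$ in window $k$ with $nt'$ even and, if $k\ge1$, the $-Z_{t'}$ in window $k-1$ with $nt'$ odd. Define the polynomial
   $$\Pi_k(\xi)=\prod_{Z\in\mathcal G_k}(1+\mathrm i\,\xi\cdot Z).$$
   Let $T_0=\Pi_0$. For $k\ge1$, let $T_k$ consist of the terms of $\Pi_k$ of degree at most $d_k=\lceil A2^{-k}L\rceil+J$ in $\xi$. The weight is
   $$\Phi=G\cdot\operatorname{Re}\int\hat\kappa(\xi)\prod_{k=0}^JT_k(\xi)\,d\xi .$$
   Window $0$ alone would have a bias of order $Lb$. The shorter windows correct this bias, and the truncation controls the variance they add.

2. *Estimating Local Moments:* For a real polynomial $Q$ on $\mathbb R^D$ of degree at most $\ell$, let $\|Q\|$ be the Euclidean norm of its coefficients, and let $\bar Q(x)$ be the average of $Q^2$ over $B(x,\delta)$. Let $\bar Q^*(y_1,\dots,y_{2\ell})$ be the *polar form* of $\bar Q$. This is the unique symmetric function that is affine in each argument and equals $\bar Q$ on the diagonal.

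   Split the first $2\ell\lceil\alpha\rceil$ samples after $t$ into consecutive groups of size $\lceil\alpha\rceil$. Evaluate the Lagrange interpolant of each group at $t$, obtaining $R_1,\dots,R_{2\ell}$, and put $\Psi(Q)=\bar Q^*(R_1,\dots,R_{2\ell})$. Averaging over all traces and times gives the quadratic form
   $$M_z(Q)=\operatorname*{avg}_{i,t}\ \Phi\,\Psi(Q)+N^{-1/8}\|Q\|^2 .$$

3. *Recovering the Network:* A *candidate* is a polynomial arc $q(s)=z+\sum_{1\le m<\beta}q_ms^m$, where $z$ is a grid point, $q_m\in\delta\mathbb Z^D\cap B(0,2H)$ and $\|q_1\|\ge0.9$. It is *accepted* if
   $$\int_{-b}^bQ(q(s))^2\,ds\le C_1M_z(Q)\quad\text{for all $Q$ of degree at most }\ell. \tag{3}$$

> **Algorithm 1: Map Construction**
>
> **Input:** The traces $Y^{(1)},\dots,Y^{(N)}$.
> **Output:** A map $\hat\Gamma$.
>
> 1: Weight every lifted image at every grid point $z$.
> 2: Compute the quadratic forms $M_z$.
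> 3: Return $\hat\Gamma=\{q(0): q\text{ is accepted}\}$.

Condition (3) says that a matrix of constant size is positive semidefinite. There are $n^{O(1)}$ candidates, and $\prod_kT_k$ has degree at most $n$ in $D$ variables. Given the values of $W$ and the moments of $\hat\kappa$, the algorithm therefore uses $Nn^{O(1)}$ arithmetic operations.

## 4. ANALYSIS

### 4.1 Local Moments from Delay Coordinates

We use the following standard properties of polynomials.

**FACT 4.1.** *For polynomials of bounded degree:*

*(i) For fixed $R$, we have $Q^2\le C\bar Q(x)$ on $B(x,R\delta)$.*

*(ii) If $\max_{[-b,b]}|P|=1$, then $|P|\ge1/2$ on a subinterval of length $cb$, and $|P|\le C\lambda^{\deg P}$ on $[-\lambda b,\lambda b]$ for all $\lambda\ge1$.*

*(iii) A product of boundedly many polynomials as in (ii) has maximum modulus at least $c$ on $[-b,b]$.*

After rescaling, (i) and (ii) follow from the equivalence of norms in finite dimension. Part (iii) follows by compactness, since a product of nonzero polynomials is nonzero.

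The first lemma says that the weight acts, on average, as a positive kernel of width $b$ applied to the *true* position.

**LEMMA 4.2.** *Let $x=f(t)$. Then:*

*(a) $\mathbb E\Phi^2\le N^{1/8}$.*

*(b) If $\|x-z\|\le2r$, then $0\le\mathbb E\Phi\le C(1+\|x-z\|/b)^{-p}$. If $\|x-z\|\le2b$, then $\mathbb E\Phi\ge c$.*

*(c) If $\|x-z\|>2r$, then $|\mathbb E\Phi|\le1/N$.*

PROOF. See Appendix A. □

**LEMMA 4.3.** *With probability at least $1-N^{-1/2}$, for all grid points $z$ and all $Q$ of degree at most $\ell$,*

$$c\int_{B(z,2b)}\bar Q\,d\mu\ \le\ M_z(Q)\ \le\ C\int_{B(z,2r)}\frac{\bar Q(x)\,d\mu(x)}{(1+\|x-z\|/b)^{p}}+2N^{-1/8}\|Q\|^2. \tag{4}$$

PROOF. Fix a trace and a time, and let $x=f(t)$. The $R_m$ are independent and have bounded second moments. Hence the matrix entries of $\Psi$ in the monomial basis have bounded second moments, and

$$\mathbb E\Psi(Q)=\bar Q^*(\mathbb ER_1,\dots,\mathbb ER_{2\ell}).$$

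Interpolation reproduces the Taylor polynomial of $f$ at $t$, so $\|\mathbb ER_m-x\|\le Cn^{-\alpha}$. This is $o(\delta)$ because $\beta<2\alpha+1$.

By the equivalence of norms, the coefficients of $v\mapsto Q(x+\delta v)$ are $O(\bar Q(x)^{1/2})$. Polar forms commute with affine substitutions. Therefore the polynomial $\bar Q^*(x+\delta v_1,\dots,x+\delta v_{2\ell})$ has coefficients $O(\bar Q(x))$, and its constant term is $\bar Q(x)$. It follows that

$$\mathbb E\Psi(Q)=(1+o(1))\,\bar Q(x). \tag{5}$$

The statistics $\Phi$ and $\Psi$ use disjoint samples, so they are independent. By (5) and Lemma 4.2, the expectation of $\operatorname{avg}\Phi\Psi(Q)$ lies between the two integral terms in (4), up to an error of $C\|Q\|^2/N$.

The traces are independent. By Minkowski's inequality within each trace, every matrix entry of $\operatorname{avg}\Phi\Psi$ thus has variance at most $CN^{-7/8}$. By Chebyshev's inequality, it deviates from its mean by more than $cN^{-1/8}$ with probability at most $CN^{-5/8}$. There are $n^{O(1)}$ entries over all $z$, so a union bound finishes the proof when $C_0$ is large. □

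### 4.2 Recovering the Network

**LEMMA 4.4.** *If (4) holds and $C_1$ is large enough, then every point of $\Gamma\cap B(0,1)$ is within $C\delta$ of $\hat\Gamma$.*

PROOF. Write the point as $\gamma(s_0)$. Rounding the Taylor coefficients of $\gamma$ at $s_0$ gives a candidate $q$ with $\|q(s)-\gamma(s_0+s)\|\le C\delta$ for $|s|\le b$. This arc of $\gamma$ lies in $B(z,2b)$, where $z=q(0)$.

Given $Q$, let $U=\max_{|s|\le b}Q(q(s))^2$. By Fact 4.1(ii), $Q(q(s))^2\ge U/4$ on an interval of length $cb$. By Fact 4.1(i), $\bar Q\ge cU$ on the corresponding arc of $\gamma$. That arc is simple and much longer than $n^{-1/2}$, so its $\mu$-mass is at least $cb$. Hence $M_z(Q)\ge cbU$, while the left side of (3) is at most $2bU$. So $q$ is accepted. □

**LEMMA 4.5.** *If (4) holds, then every point of $\hat\Gamma$ is within $C\delta$ of $\Gamma$.*

PROOF. See Appendix B. □

The proof rejects a false candidate using a polynomial that is large on the candidate and small on every nearby road. We multiply local equations of the roads, with exponents that double as the distance from the candidate increases. This choice removes the need for any separation or angle condition. Lemmas 4.3–4.5 give the upper bound.

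**THEOREM 4.6.** *Let $n^{C_0}\le N\le\exp(n^{c_0})$. For every network and database as in Section 2, Algorithm 1 returns a $C\varepsilon_*$-map with probability at least $1-N^{-1/2}$.*

### 4.3 A Matching Lower Bound

We put a small oscillation on a road and show that its phase cannot be learned. The reason is that each vehicle may be slightly early or late, by an amount that its own trace does not reveal. The next lemma makes this precise.

**LEMMA 4.7.** *Let $\nu>0$, $L\ge1$ and $\omega=4\sqrt L/\nu$. Let $m(u,\theta)\in\mathbb C^d$ be entire, $2\pi$-periodic in $\theta$, and real for real arguments. Suppose that*

$$\|m(u,\theta)\|^2\le\frac{|u|^2}{2\nu^2}+1\qquad\text{whenever }|\operatorname{Im}u|\le\nu\sqrt L,\ |\operatorname{Im}\theta|\le1 .$$

*Let $P_\varphi$ be the law of $m(u,\omega u+\varphi)+X$, where $u\sim\mathcal N(0,\nu^2)$ and $X\sim\mathcal N(0,I_d)$ are independent. Then $\mathrm{TV}(P_\varphi,P_0)\le4e^{-3L}$ for all $\varphi$.*

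PROOF. Let $\Lambda(m)=\exp(m\cdot X-m\cdot m/2)$, with the bilinear dot product. This is an entire function of $m$ with values in $L^2$, and $\|\Lambda(m)\|_2=e^{\|m\|^2/2}$. Expand

$$\Lambda(m(u,\theta))=\sum_{k\in\mathbb Z}a_k(u)e^{\mathrm ik\theta}.$$

Move the integral that defines $a_k$ to $\operatorname{Im}\theta=-\operatorname{sgn}k$. For $|\operatorname{Im}u|\le\nu\sqrt L$, this gives

$$\|a_k(u)\|_2\le\exp\big(-|k|+|u|^2/(4\nu^2)+1/2\big).$$

Let $\phi$ be the density of $\mathcal N(0,\nu^2)$. The density of $P_\varphi$ relative to $\mathcal N(0,I_d)$ is $\sum_ke^{\mathrm ik\varphi}I_k$, where $I_k=\int\phi(u)a_k(u)e^{\mathrm ik\omega u}du$. For $k\ne0$, move this integral to $\operatorname{Im}u=\nu\sqrt L\operatorname{sgn}k$, which the Gaussian decay of the integrand permits. On that line $|\phi(u)|=e^{L/2}\phi(\operatorname{Re}u)$, so

$$\|I_k\|_2\le\sqrt{2e}\;e^{-|k|}e^{-4L|k|+3L/4}\le3e^{-|k|}e^{-3L}.$$

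The term $I_0$ does not depend on $\varphi$. Thus $\mathrm{TV}(P_\varphi,P_0)\le\sum_{k\ne0}\|I_k\|_2\le4e^{-3L}$. □

Write $s_n=n^{-\alpha/(2\alpha+1)}$ for the classical error of smoothing a single trace [19].

**THEOREM 4.8.** *Let $1<\alpha\le\beta$ and $n\le N\le\exp(n^{c_0})$. For each task below and every algorithm, there is an instance with one road and errors $\mathcal N(0,\sigma^2I/D)$ on which the algorithm succeeds with probability at most $1/4$:*

*(a) output a $c\varepsilon_*$-map;*

*(b) output a point within $s_n\log n$ of $f^{(1)}(1/2)$ and within $c\varepsilon_*$ of $\Gamma$.*

PROOF. See Appendix C. □

### 4.4 Connection with Moving Average

Let $g$ be a query trace of a trajectory $f$, satisfying properties 1 and 2. It may belong to the database. Let $t\in[1/4,3/4]$ be a time with $f(t)\in B(0,1)$. With $h=n^{-1/(2\alpha+1)}$, form the moving average

$$\tilde g_t=\frac1{nh}\sum_{t'}W\Big(\frac{t'-t}{h}\Big)g_{t'},$$

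and let $\breve g_t$ be the point of $\hat\Gamma$ nearest to it.

**PROPOSITION 4.9.** *With probability $1-o(1)$, we have $\|\breve g_t-f(t)\|\le s_n\log n$ and $\operatorname{dist}(\breve g_t,\Gamma)\le C\varepsilon_*$.*

PROOF. The moving average has bias $O(h^\alpha+1/(nh))$ and variance $O(1/(nh))$, so $\mathbb E\|\tilde g_t-f(t)\|^2\le Cs_n^2$. If $\hat\Gamma$ is a $C\varepsilon_*$-map, then the second claim holds and $\|\breve g_t-f(t)\|\le2\|\tilde g_t-f(t)\|+C\varepsilon_*$. Now apply Markov's inequality. □

By Theorem 4.8(b), no smoother that stays this close to the vehicle can improve the distance to the network by more than a constant factor.

## 5. VARIATIONS

### 5.1 Smoother Roads

The restriction $\beta<2\alpha+1$ was used only in (5), where neighboring samples served as replicates. A known noise law makes it unnecessary.

**PROPOSITION 5.1.** *If the errors are known to be $\mathcal N(0,\sigma^2I/D)$, then the minimax error has order $\varepsilon_*$ for all $1<\alpha\le\beta$ and $n^{C_0}\le N\le\exp(n^{c_0})$.*

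PROOF. In Step 2 use $\Psi(Q)=\mathbb E_\zeta\,\bar Q(Y_t+\mathrm i\zeta)$, where $\zeta$ is an independent copy of the error. Every nonconstant monomial in the coordinates of $\epsilon_t+\mathrm i\zeta$ has mean zero, by rotational invariance. So $\mathbb E\Psi(Q)=\bar Q(f(t))$ exactly, and the rest of the upper bound is unchanged. Theorem 4.8 already covers this range. □

### 5.2 Unknown Clock Offsets

In the model of [7], all vehicles share one speed profile and differ only in their clocks. Even there, the gain from the database is at most polylogarithmic in $N$.

**PROPOSITION 5.2.** *Let $\beta\ge1$, $n\ge1$, $N\ge20$, $v>0$ and $0<\sigma\le1$. Consider planar paths $f(t)=(t,h(t))$ with $\|h\|_{C^\beta}\le1$, and traces $f(u_i+jv)+\epsilon_{ij}$, $1\le j\le n$, with unknown offsets $u_i$ and independent errors $\mathcal N(0,\sigma^2I)$. No algorithm outputs a point within*

$$c_\beta\Big(\frac{\sigma^2}{n\log N}\Big)^{\beta/2}$$

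*of the path with probability greater than $1/4$ on every instance.*

PROOF. Take $L=\log N$, $\nu^2=\sigma^2/(2n)$ and $\omega=4\sqrt L/\nu$. Let $h(t)=\eta\cos(\omega t+\varphi)$, where $\eta=a\omega^{-\beta}$ for a small $a=a(\beta)$. Draw $\varphi$ uniformly and the $u_i$ independently from $\mathcal N(0,\nu^2)$. After subtracting the known vectors $(jv,0)$ and dividing by $\sigma$, a trace has the form in Lemma 4.7, with

$$m(u,\theta)=\sigma^{-1}\big(u,\ \eta\cos(\omega jv+\theta)\big)_{j\le n}.$$

The hypothesis holds because $n/\sigma^2=1/(2\nu^2)=\omega^2/(32L)$. So the law of the database is within $4N^{-2}\le0.01$, in total variation, of a law that does not depend on $\varphi$.

Since $h$ is 1-Lipschitz, a fixed point $(s,y)$ is within $c\eta$ of the path only if $|y-\eta\cos(\omega s+\varphi)|\le2c\eta$. For uniform $\varphi$ and small $c$, this has probability $O(\sqrt c)\le1/5$. The average probability of success is therefore at most $0.21$. □

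Conditioning the errors on $\|\epsilon_{ij}\|\le C\sigma\sqrt{\log(nN)}$ changes this probability by at most $0.01$. The proposition thus also applies to bounded errors, as assumed in [7].

## 6. CONCLUSION

A database of polynomial size raises the error $s_n$ of the moving average to the power $\beta$, and further traces contribute exactly a power of $\log N$. In this regime, neither junctions nor ignorance of the noise law change the rate.

The algorithm is not claimed to be practical. It uses the parameters of the class, and our exponent $C_0$ grows exponentially with $K$. Some polynomial threshold is necessary, because the regression lower bound $(nN)^{-\beta/(2\beta+1)}$ of [19] holds even when positions along the road are known. We have not determined the best threshold, or the rate for unknown noise when $\beta\ge2\alpha+1$.

## APPENDIX

## A. PROOF OF LEMMA 4.2

The variables $G,T_0,\dots,T_J$ use disjoint samples, so they are independent. Put

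$$u=\frac{x-z}{b},\qquad u_k=\sum_{Z\in\mathcal G_k}\mathbb EZ,\qquad V_k=\sum_{Z\in\mathcal G_k}\mathbb E\|Z\|^2 .$$

*The groups.* The sum of $\mathbb EZ_{t'}$ over the samples of either parity in window $k$ is a Riemann sum for

$$b^{-1}\int W(s)\big(f(t+w_ks)-z\big)\,ds=u+O(w_k^\alpha/b)=u+O(2^{-k}L).$$

The first equality uses Taylor's theorem and the moments of $W$. By (2) and $2^J\le2L^2$, the Riemann error is $O(1/(nw_kb))=O(L^3b)$. Thus $u_k$, for $k\ge1$, is the difference of two consecutive integrals up to $O(L^3b)$. These integrals telescope, and $2^{-J}L\le1/L$. Hence

$$\|u_k\|\le C2^{-k}L\quad(k\ge1),\qquad\sum_{k=0}^Ju_k=u+o(1). \tag{6}$$

The group $\mathcal G_k$ has $O(nw_k)$ members, each with second moment $O((nw_kb)^{-2})$. By (2),

$$V_k\le C2^kL. \tag{7}$$

If $\|x-z\|\le2r$, then $\|f(t')-z\|\le3r$ in all the windows, and the same count gives

$$\sum_k\sum_{Z\in\mathcal G_k}\|\mathbb EZ\|^2\le Cr^22^JL=o(1). \tag{8}$$

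*The second moment.* Let $\xi$ be real with $\|\xi\|\le1$. By (7),

$$\mathbb E|T_0(\xi)|^2=\prod_{Z\in\mathcal G_0}\big(1+\mathbb E(\xi\cdot Z)^2\big)\le e^{CL}.$$

For $k\ge1$, take $\zeta\in\mathbb C$ with $|\zeta|=2^{-k}$. By (6) and (7),

$$\begin{aligned}\mathbb E|\Pi_k(\zeta\xi)|^2&=\prod_{Z\in\mathcal G_k}\big(1-2\operatorname{Im}(\zeta)\,\xi\cdot\mathbb EZ+|\zeta|^2\,\mathbb E(\xi\cdot Z)^2\big)\\&\le\exp\big(2|\zeta|\|u_k\|+|\zeta|^2V_k\big)\le\exp(C2^{-k}L).\end{aligned}$$

By Cauchy's formula, the homogeneous part of degree $j$ of $\Pi_k(\xi)$ has $L^2$ norm at most $2^{kj}\exp(C2^{-k}L)$. Summing over $j\le d_k$ gives $\|T_k(\xi)\|_2\le2^{kd_k+1}\exp(C2^{-k}L)$. Since $\sum_kkd_k=O(L+J^3)=O(L)$, independence and Minkowski's inequality yield

$$\Big\|\int\hat\kappa(\xi)\prod_kT_k(\xi)\,d\xi\Big\|_2\le e^{CL}. \tag{9}$$

This $C$ does not depend on $c_1$. Choosing $c_1$ small proves (a).

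*The threshold.* Each block mean has expectation within $Hw=o(r)$ of $x$, and variance at most $2\sigma^2L/(nw)=2\sigma^2w^{2\alpha}$. It deviates from its expectation by more than $r/4$ with probability at most $32\sigma^2w^{2\alpha-1}\le w$. Consequently

$$\mathbb EG\ge1-Lw\ge\tfrac12\ \text{ if }\|x-z\|\le r/2,\qquad\mathbb EG\le w^L\ \text{ if }\|x-z\|>2r. \tag{10}$$

In the second case, (9) gives $|\mathbb E\Phi|\le w^Le^{CL}\le1/N$. This proves (c).

*The mean.* Suppose that $\|x-z\|\le2r$. By (8), for complex $\xi$ with $\|\xi\|\le6$,

$$\mathbb E\Pi_k(\xi)=\prod_{Z\in\mathcal G_k}(1+\mathrm i\,\xi\cdot\mathbb EZ)=\exp\big(\mathrm i\,\xi\cdot u_k+e_k(\xi)\big),\qquad\sum_k|e_k(\xi)|=o(1).$$

Let $k\ge1$ and $\|\xi\|\le3$. Apply Cauchy's estimate to $\zeta\mapsto\mathbb E\Pi_k(\zeta\xi)$ on $|\zeta|=2$. The discarded terms satisfy

$$|\mathbb ET_k(\xi)-\mathbb E\Pi_k(\xi)|\le2^{-d_k}\cdot2e^{6\|u_k\|},$$

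while $|\mathbb E\Pi_k(\xi)|\ge\frac12e^{-3\|u_k\|}$. By (6), we can fix $A$ so large that the relative error is at most $4\cdot2^{-J}$. We multiply over $k$, using $J2^{-J}=o(1)$ and (6), to obtain

$$\prod_k\mathbb ET_k(\xi)=e^{\mathrm i\xi\cdot u}\big(1+\mathcal E(\xi)\big),$$

where $\mathcal E$ is entire and is $o(1)$ on the complex ball of radius $3$.

Let $\chi$ be a fixed smooth function on $\mathbb R^D$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. By Cauchy's estimates, all derivatives of $\chi\mathcal E$ up to any fixed order are $o(1)$. Therefore

$$\chi(\xi)\mathcal E(\xi)=\int\varrho(v)e^{-\mathrm i\xi\cdot v}dv\qquad\text{with}\qquad\int|\varrho(v)|(1+\|v\|)^p\,dv=o(1).$$

Since $\kappa(u-v)\le C\kappa(u)(1+\|v\|)^p$, we conclude that

$$\int\hat\kappa(\xi)\prod_k\mathbb ET_k(\xi)\,d\xi=\kappa(u)+\int\kappa(u-v)\varrho(v)\,dv=(1+o(1))\,\kappa(u).$$

Multiplying the real part by $\mathbb EG$ and using (10) proves (b). □

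## B. PROOF OF LEMMA 4.5

Let $q$ be accepted, and let $z=q(0)$.

*Branches.* Since $\beta>1$, there is a constant $\lambda_0\le1/10$ such that the unit tangent varies by at most $1/100$ along any arc of a road of length at most $8\lambda_0$. Cut the roads into at most $M=K\lceil H/\lambda_0\rceil$ pieces of length at most $\lambda_0$. Set

$$a=\lceil\beta\rceil^2,\qquad\ell=2^{M+1}\lceil\beta\rceil,\qquad p=a2^{M+2}+D+1.$$

Suppose that a piece meets $B(z,2r)$ at $\gamma(s_0)$, and put $e=\gamma'(s_0)$. The road continues inside $B(0,2)$ for length $4\lambda_0$ on both sides of this point. By the inverse function theorem, the piece is contained in an arc of the road of the form

$$\{z+se+h(s):|s|\le2\lambda_0\},\qquad h(s)\perp e,\quad\|h'\|\le1/10,\quad\|h\|_{C^\beta}\le C.$$

Call these arcs *branches*, and index them by $k=1,\dots,m$, where $m\le M$. They cover $\Gamma\cap B(z,2r)$. If $m=0$, then (3) and (4) with $Q=1$ give $2b\le2C_1N^{-1/8}$, which is false. So $m\ge1$.

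For $b\le R\le2r$, each branch meets $B(z,R)$ within an arc of length at most $3R$. Hence $\mu(B(z,R))\le CR$. Summing over dyadic shells gives

$$\int_{B(z,2r)}(1+\|x-z\|/b)^{-2}\,d\mu(x)\le Cb. \tag{11}$$

*Local equations.* Let $P_k$ be the Taylor polynomial of $h_k$ at $0$, of degree $\lceil\beta\rceil-1$. For $y\perp e_k$, define

$$F_k(z+se_k+y)=\|y-P_k(s)\|,\qquad\Delta_k=\max_{|s|\le b}F_k(q(s)).$$

Then $F_k^2$ is a polynomial of degree at most $2\lceil\beta\rceil$ with bounded coefficients, and $F_k$ is $C$-Lipschitz on $B(z,1)$. On branch $k$ we have $F_k(x)\le C\|x-z\|^\beta$.

Order the branches so that $\Delta_1\le\dots\le\Delta_m$. Since $\operatorname{dist}(z,\Gamma)\le\|h_1(0)\|=F_1(z)\le\Delta_1$, it suffices to prove $\Delta_1\le C\delta$. We may assume that $\Delta_1\ge\delta$.

*Comparing a branch with the candidate.* Let $x\in B(z,2r)$ lie on branch $k$, and put $\lambda=1+\|x-z\|/b$. Fact 4.1(ii), applied to $F_l^2\circ q$, gives

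$$F_l(q(s))\le C\lambda^a\Delta_l\qquad\text{for all $l$ and }|s|\le5\lambda b. \tag{12}$$

We claim that $\|x-q(s)\|\le C\lambda^a\Delta_k$ for some $|s|\le5\lambda b$. There are two cases.

1. Suppose $|q_1\cdot e_k|\ge1/4$. Since $\lambda b\le3r$, the derivative of $(q(s)-z)\cdot e_k$ has modulus at least $1/5$ for $|s|\le5\lambda b$. So some $s$ in this range satisfies $q(s)\cdot e_k=x\cdot e_k$. Then
$$\|x-q(s)\|\le F_k(x)+F_k(q(s))\le C\lambda^\beta\delta+C\lambda^a\Delta_k\le C\lambda^a\Delta_k .$$

2. Suppose $|q_1\cdot e_k|<1/4$. The component of $q_1$ normal to $e_k$ has length at least $0.86$, while $\|P_k'(0)\|\le1/10$. The vector polynomial whose norm defines $F_k(q(s))$ therefore has a derivative of length at least $3/4$ at $s=0$. Its coefficients are bounded, so it changes by at least $b/2$ between $0$ and $b$. Thus $\Delta_k\ge b/4$, and $s=0$ works.

This proves the claim. Together with (12) and the Lipschitz bound, it shows that every $x'\in B(x,\delta)$ satisfies

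$$F_l(x')\le C\lambda^a(\Delta_k+\Delta_l)\ \text{ for all }l,\qquad F_k(x')\le C\lambda^a\delta. \tag{13}$$

*The test polynomial.* Let

$$Q=\prod_{l=1}^m(F_l/\Delta_l)^{2^l}.$$

The exponents are even, so $Q$ is a polynomial, of degree at most $\ell$. By Fact 4.1(ii) and (iii), $\int_{-b}^bQ(q(s))^2ds\ge cb$.

Now evaluate $Q$ at $x'$ using (13). The ratio $F_l/\Delta_l$ is at most $C\lambda^a$ for $l>k$, and at most $C\lambda^a\Delta_k/\Delta_1$ for $l<k$. The exponents with $l<k$ sum to $2^k-2$. Therefore

$$Q(x')\le C\lambda^{a2^{M+1}}\Big(\frac{\delta}{\Delta_k}\Big)^{2^k}\Big(\frac{\Delta_k}{\Delta_1}\Big)^{2^k-2}\le C\lambda^{a2^{M+1}}\frac{\delta}{\Delta_1}.$$

By the choice of $p$, we get $\lambda^{-p}\bar Q(x)\le C\lambda^{-2}(\delta/\Delta_1)^2$ on $\Gamma\cap B(z,2r)$. Also $\|Q\|\le C\delta^{-2^{M+1}}\le n^C$, so $N^{-1/8}\|Q\|^2=o(b)$ when $C_0$ is large. Combining (3), (4) and (11),

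$$cb\le Cb\,(\delta/\Delta_1)^2+o(b).$$

Hence $\Delta_1\le C\delta$. □

## C. PROOF OF THEOREM 4.8

In this proof $L=\log N$, and $w,b$ are given by (1) with this $L$. Write $\sigma_0^2=\sigma^2/D$. For a small constant $a>0$, set

$$\nu=\frac{aw^\alpha}{\sqrt L},\qquad\omega=\frac{4\sqrt L}{\nu}=\frac4{ab},\qquad\eta=a\omega^{-\beta},\qquad\rho=\frac wL .$$

Then $\eta\asymp\varepsilon_*$ and $nw\nu^2=a^2$. Since $\alpha>1$, each of $w^\alpha$, $1/\omega$, $\eta$ and $s_n\log n$ is $o(\rho)$. We work in the first two coordinates. The others contain only noise.

*The instances.* The road $\Gamma_\varphi$ is the graph over $[-5,5]$ of

$$h_\varphi(s)=\eta\,e^{-s^2/\rho^2}\cos(\omega s+\varphi).$$

We have $|h_\varphi^{(j)}|\le C_j\eta\omega^j$, so the $C^\alpha$ and $C^\beta$ norms of $h_\varphi$ are at most $Ca$. For small $a$, the function $h_\varphi$ is 1-Lipschitz and its graph is a road.

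Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. A vehicle with parameter $u$ follows

$$f(t)=\big(\tau(t),h_\varphi(\tau(t))\big),\qquad\tau(t)=\tau_0(t)+u\,\psi\Big(\frac{t-1/2}{w}\Big),\qquad\tau_0(t)=10(t-\tfrac12).$$

If $|u|\le3aw^\alpha$, then $\|\tau-\tau_0\|_{C^\alpha}\le Ca$. For small $a$, it follows that $\|f\|_{C^\alpha}\le H$ and that the speed is between $9$ and $11$. The vehicle crosses all of $B(0,2)$ during $[1/4,3/4]$. Each arc in property 3 therefore has mass between $n^{-1/2}/7$ and $n^{-1/2}/3$.

Draw $\varphi$ uniformly. Draw $u_1,\dots,u_N$ independently from $\mathcal N(0,\nu^2)$, conditioned on $|u_i|\le3\nu\sqrt L=3aw^\alpha$. Every resulting instance is admissible.

*The phase is hidden.* We modify the law of the data in two ways. First, we replace the mean of the second coordinate by zero at all times with $|t-1/2|>w$. At these times $|\tau(t)|\ge w$, so that mean had modulus at most $e^{-L^2}$. Second, we remove the conditioning on the $u_i$. Since $N\ge n$, the total variation cost is at most

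$$N\big(C\sqrt n\,e^{-L^2}+2e^{-9L/2}\big)=o(1).$$

Subtract $\tau_0$ from the first coordinate and divide by $\sigma_0$. A modified trace then has the form in Lemma 4.7. The entries of $\sigma_0m(u,\theta)$ that are not identically zero are

$$u\,\psi\Big(\frac{t-1/2}w\Big)\ \text{ for }|t-\tfrac12|\le2w,\qquad\eta\,e^{-(\tau_0(t)+u)^2/\rho^2}\cos(\omega\tau_0(t)+\theta)\ \text{ for }|t-\tfrac12|\le w.$$

When $|\operatorname{Im}u|\le\nu\sqrt L\le\rho$ and $|\operatorname{Im}\theta|\le1$, the entries of the second kind have modulus at most $C\eta$. By (2), for small $a$,

$$\|m(u,\theta)\|^2\le\frac{5nw}{\sigma_0^2}|u|^2+Cnw\eta^2\le\frac{5a^2}{\sigma_0^2}\cdot\frac{|u|^2}{\nu^2}+\frac{Cb^{2\beta-2}}{L}\le\frac{|u|^2}{2\nu^2}+1 .$$

Lemma 4.7 applies to each of the $N$ independent traces. Hence the law of the database is within $4N^{-2}+o(1)=o(1)$, in total variation, of a law that does not depend on $\varphi$.

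*Both tasks fail.* Fix a point $\hat x=(s,y,\dots)$ in $B(0,\rho)$. It is within $c\eta$ of $\Gamma_\varphi$ only if $|y-h_\varphi(s)|\le2c\eta$. As a function of $\varphi$, the value $h_\varphi(s)$ is a sinusoid with amplitude at least $\eta/e$. This event thus has probability $O(\sqrt c)\le1/5$ for small $c$. It follows that the output $\hat x$ of any algorithm satisfies

$$\mathbb P\big(\|\hat x\|\le\rho\text{ and }\operatorname{dist}(\hat x,\Gamma_\varphi)\le c\eta\big)\le\tfrac15+o(1)\le\tfrac14,$$

where the probability includes the draw of the instance.

Success at either task, with a small enough constant, produces such a point. For (a), take the point of the map nearest to the origin, and note that the road passes within $\eta$ of the origin. For (b), use $\|f^{(1)}(1/2)\|+s_n\log n=o(\rho)$. The average probability of success is therefore at most $1/4$, so some instance has probability of success at most $1/4$. □
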